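# Worst-Case Error Floors of Block-Randomized Error Feedback under One-Sided Smoothness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Institutions that jointly factorize a health-record tensor can save uplink by updating one random factor at a time, compressing its gradient, and feeding the compression error back. Ma et al. state that this method, FedGTF-EF, drives the mean squared gradient to zero. They assume a block-wise descent inequality, a $\delta$-approximate compressor, noise variance $\sigma^2$ and a gradient bound $\omega$. We show that these assumptions leave an error floor. We bound its worst case for constant step sizes and a sufficiently large initial gap.

With one block the floor is exactly $\min\{\omega^2,4(1-\delta)\sigma^2/\delta\}$, for any number $K$ of clients. Switching error feedback off removes the factor 4. With several blocks the floor is $O(\sigma^2)$ for fixed $\delta>1/2$. For $\delta$ below an absolute constant, arbitrarily weak history-dependent noise raises it to order $\omega^2$. For the proximal variant, the floor of the generalized gradient is $\Theta(\sigma^2/K+(1-\delta)(\sigma^2/\delta+\omega^2/\delta^2))$.

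The hard instances satisfy the stated assumptions but are not tensor losses. Those without a regularizer have large negative curvature, so they do not contradict analyses that assume a Lipschitz gradient.

**KEYWORDS:** Federated Learning, Tensor Factorization, Error Feedback, Lower Bounds

## 1 INTRODUCTION

Generalized tensor factorization [2] extracts phenotypes from electronic health records by fitting one factor matrix to each mode of the data. When the records stay at separate hospitals, uploading the gradients of these factors is expensive. Ma, Zhang, Lou, Xiong and Ho [1] address this with FedGTF-EF, which combines random block updates, compression and error feedback. Their analysis covers general multi-block problems.

They state an $O(1/\sqrt T)$ rate for smooth objectives [1, Thm. 4.1]. For nonsmooth regularizers their bound has a term that does not decay [1, Thm. 4.2], and they leave open whether it is necessary. Both statements assume only that the loss lies below a quadratic along each block.

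This one-sided condition suffices for uncompressed block SGD. It is also useful in its own right, because it survives taking minima and soft minima of losses, as in capped robust losses and latent assignments. We ask what error feedback can guarantee under it.

### 1.1 Contributions

Throughout, the *floor* is the limiting worst-case error under the best constant step size. Section 4.1 gives the definition and the condition on the initial gap.

First, we compute the floor exactly for one block (Theorem 4.1). When $\omega$ is not the binding constraint, error feedback makes it four times larger than compression alone (Proposition 4.2). A floor also occurs with the sign compressor of [1] (Theorem 4.3). Hence [1, Thm. 4.1] is false under its stated assumptions.

Second, we show that block-level and element-level reduction interact (Theorem 4.4). With one block, the floor vanishes with the noise. With two or more blocks and small $\delta$, it stays within a constant factor of the trivial bound $\omega^2$ for every $\sigma>0$. This example uses history-dependent noise, which [1] permits.

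Third, we determine the proximal floor up to absolute constants (Theorem 4.5). The $\omega^2$ term of [1, Thm. 4.2] is optimal, already for linear losses with weighted $\ell_1$ penalties. Its compression-noise term can be reduced by a factor $\delta$, and no further.

We also show that freezing the model during transmission restores the stated rate in the smooth case (Proposition 4.6).

## 2 PRELIMINARIES AND BACKGROUND

### 2.1 Notation

**Table 1: Symbols**

| Symbol | Definition |
|---|---|
| $x=(x_1,\dots,x_D)$, $\nabla_dF$ | Blocks (factors), partial gradient |
| $K$, $T$, $\gamma$ | Number of clients, number of iterations, step size |
| $L$, $\Delta$ | Smoothness constant, bound on the initial gap |
| $\sigma^2$, $\omega$ | Per-block variance and gradient bounds |
| $\bar v$, $v_+$ | Average over clients, value after an iteration |

We take $0<\delta<1$ and $0<\gamma\le1/L$ throughout.

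### 2.2 Block-Randomized Error Feedback

At iteration $t$, FedGTF-EF draws a block $d=d_t$ uniformly and independently of the past. Each client keeps one error memory per block, initially zero. Let $e^k$ be client $k$'s memory for block $d$, and let $G^k$ be its estimate of $g=\nabla_dF(x)$. The update is

$$p^k=e^k+\gamma G^k,\qquad e^k_+=p^k-\mathcal C(p^k),\qquad x_d\leftarrow x_d-\frac1K\sum_k\mathcal C(p^k).\tag{1}$$

The proximal variant then applies $\mathrm{Prox}_{\gamma r_d}$ to $x_d$. We write $q^k=e^k+\gamma g$ for the conditional mean of $p^k$.

**Definition 2.1.** A map $\mathcal C$ is *$\delta$-approximate* if $\|p-\mathcal C(p)\|^2\le(1-\delta)\|p\|^2$ for all $p$. The sign compressor on $\mathbb R^n$ is $\mathtt{Sign}(p)=\frac{\|p\|_1}{n}\operatorname{sgn}(p)$. It is $\frac12$-approximate on $\mathbb R^2$.

### 2.3 Existing Analyses

**Upper bounds.** Error feedback originates in [3]. The analyses [4, 5, 6] compare the gradient at $x$ with the gradient at the virtual point $x-\bar e$. They assume a Lipschitz gradient, and their errors vanish under suitable step sizes. Without feedback, biased gradients are known to leave a floor [7].

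**Lower bounds and counterexamples.** Huang et al. [8] prove lower bounds for compressed methods that decay with $T$. The closest examples to ours are those of Berg Thomsen, Taylor and Dieuleveut [9], who exhibit period-two orbits of error feedback with heterogeneous clients at a fixed step size. In our examples all clients share one objective, and the error does not shrink with the step size.

**Regularized problems.** The variance floor in bounds for proximal SGD is standard [10]. Gao et al. [11] treat composite error feedback through dual averaging. We know of no matching bounds for the proximal method of [1], or for error feedback under one-sided smoothness.

## 3 PROPOSED CONSTRUCTIONS

### 3.1 Cycles across a Concave Ridge

Fix $0<\omega_0\le\omega$ and $0<\theta\le\frac12$. Let $\phi$ be the even function with

$$\phi'(u)=-\omega_0\min\{u/(\theta\gamma\omega_0),\,1\}\qquad(0\le u\le5\gamma\omega_0).$$

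Beyond this interval, $\phi'$ rises with slope $L$ until it reaches zero, and then stays there. Thus $\phi''\le L$ almost everywhere, $|\phi'|\le\omega$, and $\sup\phi-\inf\phi\le6\omega^2/L$.

Take $x_d=(u_d,w_d)\in\mathbb R^2$ and $F(x)=\sum_d\phi(u_d)$. Noise is added only to the second coordinate, independently across clients. The blocks do not interact, so we follow one block through its selections. In both examples, positions, memories and messages are measured in units of $\gamma\omega_0$.

**Example A (i.i.d. noise).** Suppose $\omega_0^2<4(1-\delta)\sigma^2/\delta$. Choose $\theta<\frac12$ so small that

$$(\tfrac12+\theta)^2\le(1-\delta)\big((\tfrac12-\theta)^2+\sigma^2/\omega_0^2\big).\tag{2}$$

The noise is $\pm\sigma$ with fair signs. Put $\beta=(\frac12+\theta)\omega_0/\sigma$ and

$$\mathcal C(p)=p-(\beta|p_2|\operatorname{sgn}p_1,\,0)\quad\text{if }\beta^2p_2^2\le(1-\delta)\|p\|^2,$$

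with $\mathcal C(p)=p$ otherwise. This map is $\delta$-approximate. By (2), the new memory is $((\frac12+\theta)\operatorname{sgn}p_1,0)$ whenever $|p_1|\ge\frac12-\theta$ and $|p_2|=\sigma/\omega_0$.

Start at $u=\theta/(2+2\theta)$. For every client the selections run as follows.

| $u$ | $p_1$ | new $e_1$ | new $u$ |
|---|---|---|---|
| $\theta/(2+2\theta)$ | $-1/(2+2\theta)$ | $-\frac12-\theta$ | $-\theta$ |
| $-\theta$ | $\frac12-\theta$ | $\frac12+\theta$ | $\theta$ |
| $\theta$ | $-\frac12+\theta$ | $-\frac12-\theta$ | $-\theta$ |

The last two rows repeat. After its first selection, the block has gradient norm $\omega_0$ forever.

**Example B (sign compressor).** Take $\theta=\frac12$ and start at $u=\frac12$. Each client has, for each block, a Markov chain of signs $s_j$ with $s_0$ fair and $\Pr(s_j=s_{j-1})=11/16$. Its noise is $7\omega_0s_0$ at selection $0$, and $\omega_0(8s_j-3s_{j-1})$ at selection $j\ge1$. This noise has conditional mean zero and conditional variance at most $55\omega_0^2$.

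| $j$ | $u$ | $p$ | $\mathtt{Sign}(p)$ | new $e$ | new $u$ |
|---|---|---|---|---|---|
| $0$ | $1/2$ | $(-1,7s_0)$ | $(-4,4s_0)$ | $(3,3s_0)$ | $9/2$ |
| odd | $9/2$ | $(2,8s_j)$ | $(5,5s_j)$ | $(-3,3s_j)$ | $-1/2$ |
| even, $>0$ | $-1/2$ | $(-2,8s_j)$ | $(-5,5s_j)$ | $(3,3s_j)$ | $9/2$ |

The gradient norm is $\omega_0$ at every iterate.

### 3.2 Two Blocks That Sustain Each Other

In these cycles, noise replaces the memory that the compressor must remove. Two blocks can replace it for each other. We first reduce the design of an instance to the design of a rule.

**Lemma 3.1 (Steering).** *Let $\sigma>0$. Suppose a rule uses $d_0,\dots,d_t$ to choose the new memory $e_+$ of the selected block, which then moves by $e_+-q$. Give each block a budget $B$, initially zero and updated at its selections by*

$$B_+=(1-\delta)(B+\|q\|^2+\gamma^2\sigma^2)-\|e_+\|^2.\tag{3}$$

*Suppose all budgets stay nonnegative. After adding coordinates that $F$ ignores, a fixed $\delta$-approximate compressor and conditionally centered noise of norm $\sigma$ make every client follow the rule.*

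**The loss.** Let $\kappa$ be the reciprocal of a large absolute integer, and put $N=\kappa^{-2}$. Let $\psi$ vanish to the left of $-7/2$ and be symmetric about $3/2$. Let $\psi'$ be piecewise linear through

$$(-\tfrac72,0),\quad(-\tfrac52,-1),\quad(-\tfrac12,1),\quad(\tfrac12,1),\quad(\tfrac32,0).$$

Then $|\psi|,|\psi'|,|\psi''|\le1$, the support has length 10, and $\psi(a)=a$ for $|a|\le\frac12$.

Let $H$ be even, with $H(z)=z^2/2$ on $[0,10]$. Beyond 10, $H'$ falls at rate $\gamma L/\kappa$ until it reaches zero, and then stays there. Define

$$f(a,b)=-H(a-b)-\psi(a)\psi(b).$$

We call $(0,0)$ and $(3,3)$ *peaks*. Near a peak the two variables decouple: at offsets $|z|,|z'|\le\frac12$ we have $f=-(z^2+z'^2)/2$.

Pair up the blocks, ignoring one if $D$ is odd. Put $\rho_j=2^{-j}\gamma\omega$ for $0\le j\le J$, where $\rho_J^2\le\gamma^2\sigma^2/2$. A pair of blocks $(a_j)_j,(b_j)_j$ contributes

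$$\frac\kappa\gamma\sum_{j=0}^J\rho_j^2\,f(a_j/\rho_j,\ b_j/\rho_j)\tag{4}$$

to $F$. All coordinates start at zero.

**The rule.** A pair works in epochs and uses one index $j$ per epoch. Its other coordinates rest at peaks with zero memory. We measure lengths in units of $\rho_j$ and count only selections of this pair.

Near a peak, a selection at offset $z$ adds $-\kappa z$ to the memory. A block can therefore *adjust* its memory from $e$ to $e'$ in exactly $N+1$ of its own selections. At the first it moves to offset $z=\kappa(e-e')$. It stays there until the last, when it returns to offset zero. The net change is $-N\kappa z=e'-e$, and the other block's gradient is unaffected. We only use $|e|,|e'|,|e-e'|\le4$, so $|z|\le4\kappa$.

**Algorithm 1: One epoch from the peak $(0,0)$, with zero memories**

1. For $4(N+1)$ selections, both blocks work on adjusting their memories to $-3$. A block that finishes keeps its position and memory.
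2. If both have finished, the next selected block moves to $3$. At the following selection:
   - if the other block is selected, it also moves to $3$, and the epoch *succeeds*;
   - otherwise the first block returns to $0$.
3. Each block completes any unfinished adjustment, adjusts its memory to $0$, and rests. The epoch ends when both rest.

From $(3,3)$, use the reflection $(a,b)\mapsto(3-a,3-b)$, which preserves $f$.

Initially the pair rests until both blocks have been selected. At the start of each epoch, let $m=\min\{B_1,B_2,\rho_0^2\}$, where $B_1,B_2$ are the two budgets. The epoch uses the largest scale with $\rho_j^2\le m$.

### 3.3 Error Feedback with a Frozen Model

The following variant sends the same message size per iteration as (1). In each round, sample a block $d$ and reset its memories. Run the first two updates of (1) for $n$ iterations, with $\gamma=1$ and $x$ fixed. Let $v$ be the average of all $nK$ messages, and set $x_d\leftarrow x_d-v/L$. Sending several compressed messages per model update is the idea behind NEOLITHIC [8].

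## 4 ALGORITHM ANALYSIS

This section states the floors and their consequence for communication. The proofs are in the appendix.

### 4.1 Convergence Analysis

**Assumptions.** We use the assumptions of [1], with common constants for all blocks.

**Assumption 4.1 (One-Sided Block Smoothness).** $F$ is continuously differentiable, and for every $h$ supported on block $d$,
$$F(x+h)\le F(x)+\langle\nabla_dF(x),h\rangle+\tfrac L2\|h\|^2.$$

**Assumption 4.2 (Gradient Estimates).** Given the past and $d_t$, the $G^k$ are independent, with mean $g$ and variance at most $\sigma^2$.

**Assumption 4.3 (Bounded Gradient).** $\|\nabla_dF(x)\|\le\omega$ for all $x$ and $d$.

**Assumption 4.4 (Compression).** $\mathcal C$ is a fixed $\delta$-approximate map.

We also assume $F(x[0])-\inf F\le\Delta$, where $L\Delta\ge6D\omega^2$. The last inequality only makes room for the examples. The error measure of [1] and its floor are

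$$\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla_{d_t}F(x[t])\|^2,\qquad \Gamma=\limsup_{T\to\infty}\ \inf_{0<\gamma\le1/L}\ \sup\ \mathcal G_T.$$

The supremum is over all dimensions, losses, starting points, estimates and compressors that meet the assumptions. Our hard instances depend on $\gamma$ but not on $T$.

#### 4.1.1 Smooth case

**Theorem 4.1.** *Under Assumptions 4.1–4.4, for $D=1$ and every $K$,*

$$\Gamma=\min\Big\{\omega^2,\ \frac{4(1-\delta)}{\delta}\sigma^2\Big\}.$$

*The lower bound holds for every $D$, with i.i.d. additive noise.*

**Proposition 4.2.** *Under the same assumptions, suppose the memories in (1) are always set to zero. Then the floor is $\min\{\omega^2,(1-\delta)\sigma^2/\delta\}$ for all $D$ and $K$.*

**Remark 1.** The factor 4 comes from a memory that swings between $+\gamma\omega_0/2$ and $-\gamma\omega_0/2$, and so absorbs a gradient step twice its size. With one block and exact gradients, the proof gives $\mathcal G_T\le64\Delta/(\delta^2\gamma T)$ for $\gamma\le\delta/(4L)$.

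**Theorem 4.3.** *Let $\mathcal C=\mathtt{Sign}$ on two-dimensional blocks. For all $D$, $K$ and $\gamma\le1/L$, some instance satisfying Assumptions 4.1–4.4 with $\delta=\frac12$ has*

$$\|\nabla_dF(x[t])\|^2=\min\{\omega^2,\sigma^2/55\}\quad\text{for all }d\text{ and }t.$$

**Remark 2.** This contradicts [1, Thm. 4.1]. It also contradicts [1, Thm. 4.3] at communication period $\tau=1$. The proof in [1, App. B.1.3] bounds a difference of gradients by $L$ times the memory, which Assumption 4.1 does not justify.

**Theorem 4.4.** *Let $D\ge2$ and $K\ge1$, under Assumptions 4.1–4.4.*

*(i) If $\delta>1/2$, then $\Gamma\le6(1-\delta)\sigma^2/(2\delta-1)$.*

*(ii) There are absolute constants $\delta_0,c>0$ such that $\Gamma\ge c\,\omega^2$ for all $\delta\le\delta_0$ and all $\sigma>0$.*

**Remark 3.** As $\sigma\to0$, the floor vanishes for error feedback on one block. It also vanishes for compressed random blocks without feedback. By (ii), it need not vanish for their combination. The instance uses a purpose-built compressor and history-dependent noise, and our constants $\delta_0,c$ are very small.

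#### 4.1.2 Nonsmooth case

Let each $r_d$ be proper, convex and lower semicontinuous. Let $\Delta$ now bound the initial gap of $\Phi=F+\sum_dr_d$. Define $\Gamma_{\rm prox}$ like $\Gamma$, using the generalized gradient of [1]:

$$Z_d=\big(x_d-\mathrm{Prox}_{\gamma r_d}(x_d-\gamma\nabla_dF(x))\big)/\gamma.$$

**Theorem 4.5.** *Under Assumptions 4.1–4.4, for all $D$ and $K$,*

$$\Gamma_{\rm prox}=\Theta\Big(\frac{\sigma^2}K+\frac{1-\delta}{\delta}\sigma^2+\frac{1-\delta}{\delta^2}\omega^2\Big),$$

*with absolute constants. The lower bound uses linear losses, weighted $\ell_1$ regularizers and i.i.d. noise.*

**Remark 4.** In our notation, the floor in [1, Thm. 4.2] is $4\sigma^2/K+32(1-\delta)(\sigma^2+\omega^2)/\delta^2$. Our losses are linear, so no stronger smoothness assumption removes the lower bound. The theorem concerns the generalized gradient and makes no claim about objective values.

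### 4.2 Complexity Analysis

**Communication Complexity.** Shorter messages cannot give a worst-case accuracy below the floor by running longer. In the smooth case, the variant of Section 3.3 has no floor.

**Proposition 4.6.** *Under Assumptions 4.1–4.4, let $n\ge4/\delta$ divide $T$. The frozen-model variant satisfies*

$$\mathcal G_T\le\frac{4L\Delta n}{T}+\frac{4\sigma^2}{Kn}+\frac{8\sigma^2}{\delta n^2}.$$

*For $\varepsilon^2\le L\Delta$, it reaches $\mathcal G_T\le\varepsilon^2$ with*

$$O\Big(L\Delta\Big(\frac{\sigma^2}{K\varepsilon^4}+\frac{\sigma}{\sqrt\delta\,\varepsilon^3}+\frac1{\delta\varepsilon^2}\Big)\Big)$$

*compressed messages per client.*

This matches the bound that [6] gives for homogeneous clients under a Lipschitz gradient.

## 5 CONCLUSION

Under one-sided smoothness, error feedback leaves a worst-case floor. We computed it exactly for one block, showed that a second block can raise it to the trivial order, and determined its order in the proximal case.

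Our smooth-case examples have negative curvature of order $1/\gamma$. They are not convex in each block, so they do not show that FedGTF-EF fails on least-squares or logistic tensor factorization. For $D\ge2$ and $\delta_0<\delta\le1/2$, we do not know whether the floor vanishes with $\sigma$.

## APPENDIX

## A PROOFS OF THE UPPER BOUNDS

### A.1 Auxiliary Variables and Iterative Relations

Let $\operatorname{avg}$ denote expectation averaged over $t<T$ and over clients. Set

$$\mathcal Q=\operatorname{avg}\|q\|^2/\gamma^2,\qquad \mathcal E=\operatorname{avg}\|e_+\|^2/\gamma^2,\qquad \mathcal P=\mathcal Q+\sigma^2.$$

Every nonzero memory that is read was written earlier and is read only once. Hence $\operatorname{avg}\|e\|^2\le\gamma^2\mathcal E$. Also $\operatorname{avg}\|p\|^2\le\gamma^2\mathcal P$ and $\gamma g=q-e$, so

$$\mathcal E\le(1-\delta)\mathcal P,\qquad \sqrt{\mathcal G_T}\le\sqrt{\mathcal Q}+\sqrt{\mathcal E}.\tag{5}$$

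Young's inequality with parameter $\delta/(2-2\delta)$ gives, conditionally on the past and $d_t$,

$$\mathbb E\|e_+\|^2\le(1-\delta/2)\|e\|^2+(1-\delta)\gamma^2\big(2\|g\|^2/\delta+\sigma^2\big).\tag{6}$$

We also use $\|\mathcal C(p)\|\le2\|p\|$ and $\mathcal G_T\le\omega^2$. All limits in this appendix are taken with $\gamma\to0$ and $\gamma T\to\infty$.

### A.2 Additional Lemma

The next lemma says that, with one block, gradient steps cannot enlarge the memory on average. Its potential is the sup-convolution of $F$ [12], evaluated at the virtual point of [4]. Using an envelope as a potential follows [13].

**Lemma A.1.** *If $D=1$ and $0<\mu\le1/(2L)$, then*

$$\mathcal Q-\mathcal E\le\frac{4\mu\Delta}{\gamma^2T}+\frac\gamma\mu\mathcal P+2\mu L\sigma^2.$$

*Proof.* Put $h_y(z)=F(z)-\|z-y\|^2/(2\mu)$ and $M(y)=\max_zh_y(z)$. By Assumption 4.1, $h_y$ is $(1/\mu-L)$-strongly concave, and

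$$F(y)\le M(y)\le F(y)+\|\nabla F(y)\|^2/(2L)\le2F(y)-\inf F.$$

Thus $M(x[0])-\inf M\le2\Delta$.

Let $y=x-\bar e$, so that $y_+=x-\bar p$. Let $\hat y$ maximize $h_y$, and let $z$ maximize $h_{y_+}$. Write $\xi=\bar G-g$. Strong concavity of $h_y$ gives

$$\begin{aligned}2\mu\big(M(y)-M(y_+)\big)&\ge\|z-y_+\|^2-\|z-y\|^2+(1-\mu L)\|z-\hat y\|^2\\&=\|\bar p\|^2-\|\bar e\|^2+2\gamma\langle g+\xi,z-x\rangle+(1-\mu L)\|z-\hat y\|^2.\end{aligned}\tag{7}$$

Since $1/\mu-L\ge L$, we have $h_{y_+}(z)\ge h_{y_+}(x)+\frac L2\|z-x\|^2$. Together with Assumption 4.1, this yields

$$\langle g,z-x\rangle\ge F(z)-F(x)-\tfrac L2\|z-x\|^2\ge-\|\bar p\|^2/(2\mu).$$

For the noise term, completing the square gives

$$2\gamma\langle\xi,z-x\rangle+(1-\mu L)\|z-\hat y\|^2\ge2\gamma\langle\xi,\hat y-x\rangle-\frac{\gamma^2\|\xi\|^2}{1-\mu L}.$$

The inner product on the right has mean zero, because $\hat y$ and $x$ depend only on the past. Moreover $\mathbb E\|\bar p\|^2=\mathbb E\|\bar q\|^2+\gamma^2\mathbb E\|\xi\|^2$. Substituting into (7),

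$$2\mu\,\mathbb E\big[M(y)-M(y_+)\big]\ge\mathbb E\big[\|\bar q\|^2-\|\bar e\|^2\big]-\frac\gamma\mu\mathbb E\|\bar p\|^2-2\mu L\gamma^2\sigma^2.$$

Finally, $\|\bar q\|^2-\|\bar e\|^2=2\gamma\langle\bar e,g\rangle+\gamma^2\|g\|^2$ is the client average of $\|q^k\|^2-\|e^k\|^2$. Sum over $t$ and divide by $\gamma^2T$. ∎

### A.3 Main Proofs

**Theorem 4.1.** Take $\mu=\gamma/s$ with $s=\max\{\sqrt{L\gamma},(L\gamma T)^{-1/2}\}$. Then $s\to0$, $\mu L\to0$ and $\mu/(\gamma^2T)\to0$. Lemma A.1 and (5) give

$$(\delta-s)\mathcal P\le\sigma^2+o(1).$$

Hence both $\mathcal Q$ and $\mathcal E$ are at most $(1-\delta)\sigma^2/\delta+o(1)$, and (5) gives the bound. For Remark 1, take $\sigma=0$ and $\mu=2\gamma/\delta$, and use $\mathcal G_T\le4\mathcal P$. ∎

**Theorem 4.4(i).** For each client, $\mathbb E\langle\gamma g,\mathcal C(p)\rangle=\mathbb E\langle q-e,q-e_+\rangle$. We have the identity

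$$2\langle q-e,q-e_+\rangle=\|q\|^2-\|e\|^2-\|e_+\|^2+\|q-e-e_+\|^2.$$

Summing Assumption 4.1 along the iterates therefore gives $\mathcal Q-2\mathcal E\le2\Delta/(\gamma T)+4L\gamma\mathcal P$. By (5), $\mathcal P\le\sigma^2/(2\delta-1)+o(1)$.

Put $A=(1-\delta)\sigma^2/(2\delta-1)$. Then $\mathcal Q\le2A+o(1)$ and $\mathcal E\le A+o(1)$. Apply (5) and $(1+\sqrt2)^2<6$. ∎

**Proposition 4.2.** Without memory, each message differs from $\gamma G^k$ by at most $\sqrt{1-\delta}\,\gamma\|G^k\|$. Assumption 4.1 and Cauchy–Schwarz give

$$\mathcal G_T\le\frac{\Delta}{\gamma T}+\sqrt{(1-\delta)\mathcal G_T(\mathcal G_T+\sigma^2)}+2L\gamma(\omega^2+\sigma^2).$$

Every limit point $\mathcal G$ thus satisfies $\mathcal G\le(1-\delta)(\mathcal G+\sigma^2)$. ∎

**Theorem 4.5.** Let $h$ be the change in $x_d$. Let $\zeta=\bar G-g+(\bar e-\bar e_+)/\gamma$, so that the mean message is $\gamma(g+\zeta)$. Optimality of the proximal step gives

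$$r_d(x_d+h)\le r_d(x_d)-\langle g+\zeta,h\rangle-\|h\|^2/\gamma.$$

Adding Assumption 4.1 and using $\gamma\le1/L$,

$$\Phi_+\le\Phi-\langle\zeta,h\rangle-\frac{\|h\|^2}{2\gamma}\le\Phi+\gamma\|\zeta\|^2-\frac{\|h\|^2}{4\gamma}.$$

The proximal map is nonexpansive, so $\|Z_d\|\le\|h\|/\gamma+\|\zeta\|$. Hence

$$\operatorname{avg}\|Z_{d_t}\|^2\le\frac{8\Delta}{\gamma T}+10\operatorname{avg}\|\zeta\|^2\le\frac{8\Delta}{\gamma T}+\frac{20\sigma^2}K+80\,\mathcal E.$$

Averaging (6) gives $\mathcal E\le(1-\delta)(4\omega^2/\delta^2+2\sigma^2/\delta)$. ∎

**Proposition 4.6.** Condition on the start of a round and on its block. The vector $v$ equals the mean of the $nK$ gradient estimates minus $\bar e/n$, where $e$ is the final memory. By (6), $\mathbb E\|\bar e\|^2\le4\|g\|^2/\delta^2+2\sigma^2/\delta$. Since $n\ge4/\delta$,

$$\mathbb E\|v-g\|^2\le\frac{2\sigma^2}{Kn}+\frac{\|g\|^2}2+\frac{4\sigma^2}{\delta n^2}.$$

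Assumption 4.1 gives $F_+\le F-(\|g\|^2-\|v-g\|^2)/(2L)$. Summing over the $T/n$ rounds proves the first claim. For the second, use $\lceil12L\Delta/\varepsilon^2\rceil$ rounds with

$$n=\big\lceil\max\{4/\delta,\ 12\sigma^2/(K\varepsilon^2),\ 5\sigma/(\sqrt\delta\,\varepsilon)\}\big\rceil.\qquad∎$$

## B PROOFS OF THE LOWER BOUNDS

In each example, the law of the measured gradients does not depend on $\gamma$. All limits below are therefore uniform in $\gamma$.

### B.1 Proofs of Theorems 4.1 and 4.3 and Proposition 4.2

The case $\sigma=0$ is trivial. The loss of Section 3.1 satisfies Assumptions 4.1 and 4.3, and its gap is at most $6D\omega^2/L\le\Delta$.

In Example A, all but at most $D$ iterations select a block with gradient norm $\omega_0$. Hence $\mathcal G_T\ge(1-D/T)\omega_0^2$. Letting $\omega_0^2$ increase to the claimed floor proves Theorem 4.1.

Theorem 4.3 is Example B with $\omega_0^2=\min\{\omega^2,\sigma^2/55\}$.

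For Proposition 4.2, use the loss and noise of Example A with $\omega_0^2=\min\{\omega^2,(1-\delta)\sigma^2/\delta\}$. Start where $|\phi'|=\omega_0$. Let $\mathcal C(p)=(0,p_2)$ if $p_1^2\le(1-\delta)\|p\|^2$, and $\mathcal C(p)=p$ otherwise. The first coordinate never moves. ∎

### B.2 Proof of Lemma 3.1

Add one coordinate to each block, whose memory will hold $\sqrt B$. Write $v$ for a vector in this extended block. Add further coordinates $(c_0,c)$, where $c_0$ is a scalar and $c$ has the dimension of $v$. Define

$$\mathcal C(v,c_0,c)=(v-c/c_0,\ c_0,\ c)$$

if $c_0\ne0$ and $\|c/c_0\|^2\le(1-\delta)\|(v,c_0,c)\|^2$. Elsewhere let $\mathcal C$ be the identity. This map is $\delta$-approximate.

Put $w=(e_+,\sqrt{B_+})$. Each client receives noise $\pm\sigma(1,w)/\|(1,w)\|$ in the coordinates $(c_0,c)$, with an independent fair sign. Then $c/c_0=w$ and $\|p\|^2=B+\|q\|^2+\gamma^2\sigma^2$. By (3), $\|w\|^2=(1-\delta)\|p\|^2$. The new memory is therefore $(w,0,0)$, and the lemma follows by induction. ∎

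### B.3 Proof of Theorem 4.4(ii)

All constants in $O(\cdot)$ are absolute. We first fix $\kappa$ small, and then choose $\delta_0\le\kappa/(8N)$.

**The assumptions.** Where $|a-b|\le10$, we have $f_{aa}=-1-\psi''(a)\psi(b)\le0$ almost everywhere. Elsewhere the product term vanishes and $f_{aa}\le\gamma L/\kappa$. The same holds for $b$, so (4) satisfies Assumption 4.1.

Since $|f_a|,|f_b|\le11$, block gradients have norm at most $13\kappa\omega\le\omega$. Since $f\ge-51-50\kappa/(\gamma L)$, each pair contributes at most $135\kappa\omega^2/L\le\omega^2/L$ to the gap.

**One epoch.** Call $\|q\|^2-\|e_+\|^2$ the *gain* of a selection. Equation (3) reads

$$B_+=(1-\delta)B+\text{gain}-\delta\|q\|^2+(1-\delta)\gamma^2\sigma^2.\tag{8}$$

Work in units of the epoch's scale $\rho$, so that each block starts with $B_{\rm start}\ge1$. The gains are as follows.

- A selection without a move has gain zero.
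- Each of the two moves in an adjustment has gain of absolute value $O(\kappa)$.
- The first move in step 2 has $q=-3$ and $e_+=0$, so its gain is $9$.
- On success, the second block has $q=-3+3\kappa$ and $e_+=3\kappa$, so its gain is $9-18\kappa$.
- On a return, the first block has $q=-3\kappa$ and $e_+=-3-3\kappa$, so its gain is $-9-18\kappa$.

The last two items use $f_b(3,0)=3$ and $f_a(3,0)=-3$.

The only large negative gain directly follows a gain of 9 in the same block. Each block's running sum of gains therefore stays in $[-O(\kappa),10]$. On success it ends at $9-O(\kappa)$ or more, for both blocks.

A block is selected at most $6N+8\le8N$ times before it rests, and always $|q|\le5$. Omit the last term of (8) for now, which only lowers the budget. Over these selections, the terms containing $\delta$ remove at most

$$8N\delta\,(B_{\rm start}+35)=O(\kappa)B_{\rm start}.$$

So the budget stays nonnegative. Each resting selection then multiplies it by $1-\delta$.

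Let $\ell$ be the number of selections in the epoch, and let $S$ be the indicator of success. In the original units, for an absolute constant $c_1$,

$$B_{\rm end}\ge(1-\delta)^\ell\big((1-c_1\kappa)B_{\rm start}+9\rho^2S\big).\tag{9}$$

Since (8) is linear in $B$, the omitted term adds at least $\gamma^2\sigma^2/2\ge\rho_J^2$ to the final budget. The initial rest supplies the same amount. An admissible scale therefore exists at the start of every epoch, and Lemma 3.1 applies.

**The scale stays large on average.** The pairs $(\ell,S)$ depend only on the selections within their epochs. They are i.i.d., and their law depends only on $N$. The length $\ell$ has an exponential tail, because step 3 ends once each block has been selected $2(N+1)$ more times.

By Chebyshev's inequality, both blocks finish step 1 with probability at least $0.9$. Hence $\Pr(S=1)\ge0.45$. Define

$$Y=\frac{(1-\delta)^{-\ell}}{1-c_1\kappa+2S}.$$

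By dominated convergence, $\lim_{\delta\to0}\mathbb EY\le0.7+O(\kappa)$. Choose $\kappa$, and then $\delta_0$, so that $\mathbb EY\le3/4$ for all $\delta\le\delta_0$.

The chosen scale satisfies $\rho^2\ge m/4$. By (9), the next value of $m$ is at least $\min\{\rho_0^2,m/Y\}$. Thus $V_i=\rho_0^2/m_i$, the ratio at the start of epoch $i$, obeys

$$V_{i+1}\le1+V_iY_i,$$

with $Y_i$ independent of $V_i$. Since $V_0\le\max\{1,2\omega^2/\sigma^2\}$, we get $\mathbb EV_i\le5$ for all large $i$. Jensen's inequality then shows that the scale of epoch $i$ has $\mathbb E\rho^2\ge\gamma^2\omega^2/20$.

**Counting gradients.** Every epoch contains a selection at offset $3\kappa\rho$, where the gradient has norm $3\kappa^2\rho/\gamma$. An epoch lasts $D\,\mathbb E\ell/2$ iterations on average. By the law of large numbers, a pair completes its first $\lfloor T/(D\,\mathbb E\ell)\rfloor$ epochs before time $T$ with probability tending to one.

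Since $\rho\le\gamma\omega$, the exceptional event changes their expected contribution by $o(T)$. Summing over the $\lfloor D/2\rfloor\ge D/3$ pairs,

$$\liminf_{T\to\infty}\mathcal G_T\ge\frac{3\kappa^4}{20\,\mathbb E\ell}\,\omega^2.\qquad∎$$

### B.4 Proof of Theorem 4.5

We give two instances, each consisting of $D$ identical blocks started at the minimizer $0$.

**Compression terms.** Put $A=(1-\delta)(\sigma^2/\delta+\omega^2/\delta^2)$ and $\lambda=\sqrt A/2$. A block $(u,w,z)$ has loss $\omega w$ and regularizer $\lambda|u|+\omega|w|$. The noise is $\pm\sigma$ in the coordinate $z$. With $\operatorname{sgn}0=1$, define $\mathcal C$ by

$$p-\mathcal C(p)=\Big(-\operatorname{sgn}(p_1)\sqrt{(1-\delta)\|p\|^2-(1-\delta)^2p_2^2},\ \ (1-\delta)p_2,\ \ 0\Big).$$

This residual has squared norm exactly $(1-\delta)\|p\|^2$. All clients hold the same memory $(\pm b,h,0)$. Its first coordinate alternates in sign, and

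$$h_+=(1-\delta)(h+\gamma\omega),\qquad b_+^2=(1-\delta)\big(b^2+\gamma^2\sigma^2+\delta(h+\gamma\omega)^2\big).$$

Hence $h+\gamma\omega\to\gamma\omega/\delta$ and $b\to\gamma\sqrt A=2\gamma\lambda$.

The message in coordinate $u$ has size $b+b_+$, which is eventually at least $3\gamma\lambda$. Soft-thresholding removes at most $\gamma\lambda$, so $|u|+|u_+|\ge2\gamma\lambda$. The $u$-component of $Z_d$ has size $\min\{\lambda,|u|/\gamma\}$. Eventually it equals $\lambda$ at one or both of any two consecutive selections of the block. Therefore $\Gamma_{\rm prox}\ge\lambda^2/2=A/8$.

**Variance term.** Take scalar blocks, zero loss, no compression and Gaussian noise of variance $\sigma^2$. Let $r_d=\lambda|\cdot|$ with $\lambda=\sigma/(4\sqrt K)$. Whatever the current position, an update gives $|x_d|\ge\gamma\lambda$ with probability at least $\Pr(|\mathcal N(0,1)|\ge\frac12)>\frac12$. Hence $\Gamma_{\rm prox}\ge\sigma^2/(32K)$.

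The larger of the two bounds is at least half their sum. ∎

## REFERENCES

[1] J. Ma, Q. Zhang, J. Lou, L. Xiong, and J. C. Ho. 2021. Communication Efficient Federated Generalized Tensor Factorization for Collaborative Health Data Analytics. In *The Web Conference*.

[2] D. Hong, T. G. Kolda, and J. A. Duersch. 2020. Generalized Canonical Polyadic Tensor Decomposition. *SIAM Review* 62.

[3] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 2014. 1-Bit Stochastic Gradient Descent and Its Application to Data-Parallel Distributed Training of Speech DNNs. In *Interspeech*.

[4] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. 2019. Error Feedback Fixes SignSGD and Other Gradient Compression Schemes. In *ICML*.

[5] S. U. Stich and S. P. Karimireddy. 2019. The Error-Feedback Framework: Better Rates for SGD with Delayed Gradients and Compressed Communication. arXiv:1909.05350.

[6] S. U. Stich. 2020. On Communication Compression for Distributed Optimization on Heterogeneous Data. arXiv:2009.02388.

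[7] A. Ajalloeian and S. U. Stich. 2020. On the Convergence of SGD with Biased Gradients. arXiv:2008.00051.

[8] X. Huang, Y. Chen, W. Yin, and K. Yuan. 2022. Lower Bounds and Nearly Optimal Algorithms in Distributed Learning with Communication Compression. arXiv:2206.03665.

[9] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. 2026. A Tight Theory of Error Feedback Algorithms in Distributed Optimization. arXiv:2605.31594.

[10] S. Ghadimi, G. Lan, and H. Zhang. 2016. Mini-Batch Stochastic Approximation Methods for Nonconvex Stochastic Composite Optimization. *Mathematical Programming* 155.

[11] Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich. 2025. Composite Optimization with Error Feedback: The Dual Averaging Approach. Preprint.

[12] J.-M. Lasry and P.-L. Lions. 1986. A Remark on Regularization in Hilbert Spaces. *Israel Journal of Mathematics* 55.

[13] D. Davis and D. Drusvyatskiy. 2019. Stochastic Model-Based Minimization of Weakly Convex Functions. *SIAM Journal on Optimization* 29.
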